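# WHEN IS QUERY GENERATION WORTH IT? THE MINIMAX LIMITS OF BEST-AGENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Competing AI agents often perform alike on all but a few unknown queries, and it is tempting to spend the evaluation budget searching for them. We determine how much such a search can gain. Our results cover every model of the agents' performance gaps that is closed under shrinking a gap, with no convexity, smoothness, or complexity assumption. For bounded outcomes, the smallest value gap that any adaptive query generator can resolve in $T$ rounds equals the value of an explicit design problem, up to one factor of $\log T$. The upper bound needs no adaptivity: queries are drawn in advance and repeated $2,4,8,\ldots$ times. If the agents differ on a fraction $\rho\ge 1/T$ of queries, this design resolves gaps of order $\sqrt{\rho/T}\log T$. No generator goes below order $\sqrt{\rho/T}$, and random sampling cannot go below order $\min\{\rho,T^{-1/2}\}$. Over all these models, the largest gain from generation is exactly of order $\log T$. More is possible when the noise variance on tied queries is at most a small $\sigma^2$. The largest gain is then $\min\{1/\sigma,T^{1/4}\}$ up to logarithms, and a two-stage generator attains it.

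## 1 INTRODUCTION

A team choosing between two coding agents may find that they succeed equally often on almost every task. The choice then rests on a few *diagnostic queries*, whose location is unknown. Each evaluation is costly. It is also noisy, since agents with equal success probabilities can disagree on a particular run.

Anonymous (2027) formalized this problem and proposed DASE, which uses past outcomes to generate queries that separate the leading agents. That work bounds the number of diagnostic queries selected. Its explicit selection guarantee needs a finite query space, a warmup that visits every query, and a single diagnostic query. It notes that the guarantee does not show an advantage over random sampling. Two questions therefore remain. How much can the choice of queries improve on random sampling? How much of that improvement requires generating queries from past outcomes?

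Several literatures bear on these questions. Recent methods sample prompts adaptively while preserving statistical validity (Wu et al., 2026; Roy Chowdhury et al., 2026). A value gap is a linear functional, whose minimax risk over a convex Gaussian model is determined by two-point tests (Donoho & Liu, 1991). This fails under sparsity (Cai & Low, 2004). With one observation per coordinate, the sum of an $s$-sparse vector in $\mathbb R^d$ has squared risk of order $s^2\log(1+d/s^2)$ (Collier et al., 2017), whereas two-point tests give only $s$. Castro (2014) showed that the structure of a symmetric family of supports barely helps adaptive *detection*. Lee & Valiant (2021) found the cost of estimating the fraction of positive coins when a margin is known. Heinrich (2024) exhibited noiseless integration problems in which adaptivity gains a factor $T^{1/4}$, up to logarithms. These last three results concern particular classes. Our gaps may have both signs and arbitrarily small magnitudes, and their supports may follow any pattern.

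In this work, we answer both questions, in the minimax sense, for every model that is closed under shrinking gaps. The key is to repeat queries. For the sample mean, one run per query is best (see, e.g., Zhou et al., 2026). Repeats, however, let a nonlinear estimator recognize tied queries and discard their noise.

The contributions are threefold. First, we give a non-adaptive design with an error bound for every instance (Theorem 1). It improves polynomially on random sampling under diagnostic sparsity, without knowing the sparsity level (Corollary 3). Second, we characterize the best achievable accuracy and bound the advantage of every generator over a design fixed in advance (Theorem 2). In particular, two-point tests are tight up to a logarithm for all these nonconvex models once the design can be chosen. Third, we construct generators showing that the bound is tight up to logarithms at every noise level (Theorem 4), and up to a constant for general bounded outcomes (Theorem 5).

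## 2 PROBLEM SETUP

### 2.1 Setting

There are $K\ge2$ agents and a known deployment distribution $\mathcal D$ on a standard Borel space $\mathcal X$. Evaluating a query $x$ returns a fresh outcome vector $(Y_1(x),\ldots,Y_K(x))\in[0,1]^K$, whose coordinates may be dependent. Following Anonymous (2027), write

$$\mu_k(x)=\mathbb E[Y_k(x)],\qquad V_k=\mathbb E_{\mathcal D}[\mu_k],\qquad D_{ij}=\mu_i-\mu_j .$$

The best agent is $k^*$, and $\Delta_{\min}$ is its lead over the runner-up.

The budget is $T$ evaluations and the allowed error probability is $\delta\le1/(4K)$. Put $N=T/\log(1/\delta)$. Throughout, $N$ exceeds a sufficiently large universal constant. The letters $c,C$ denote positive universal constants that may change between lines, and $\mathbb E[g;B]$ means $\mathbb E[g\mathbf 1_B]$.

We describe the noise by a known $\sigma\in[0,1]$ such that

$$\mathbb E\big[(Y_i(x)-Y_j(x))^2\big]\le\sigma^2+|D_{ij}(x)|\qquad\text{for all }i,j,x. \tag{1}$$

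**For $\sigma=1$, this always holds.** Smaller values describe little noise on tied queries. For example, recorded binary scores flipped independently with probability $\beta\le1/2$ satisfy (1) with $\sigma^2=2\beta$.

### 2.2 Diagnostic models

A nonempty set $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$ is *hereditary* if it contains every measurable $g$ with $|g|\le|f|$ for some $f\in\mathcal F$. An instance belongs to the model $(\mathcal F,\sigma)$ if it satisfies (1) and every $D_{ij}$ lies in $\mathcal F$.

Heredity expresses knowledge that large gaps are rare or confined. Any upper bound on the diagnostic mass $\rho_{ij}(u)=\mathcal D(|D_{ij}|\ge u)$ defines a hereditary set. So does the requirement that the gap vanish outside some member of an arbitrary family of regions. Unions and intersections of hereditary sets are hereditary.

### 2.3 Query generation

A *generator* is any randomized policy that chooses each query from the history and finally returns an agent. It may know the model and use unlimited computation. DASE is an example. A *fixed design* draws all $T$ queries, possibly with repeats, before seeing any outcome. *Random* draws them independently from $\mathcal D$. All three may use any final decision rule.

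A policy *resolves* $\Delta$ if it returns $k^*$ with probability at least $1-\delta$ on every instance of the model with $\Delta_{\min}>\Delta$. The infima of the resolvable $\Delta\ge 0$ for the three policy classes are denoted by

$$R_{\rm gen}\le R_{\rm fix}\le R_{\rm rand}.$$

The ratio $R_{\rm fix}/R_{\rm gen}$ measures the gain from generation.

For a query distribution $q$ and a gap function $f$, define, with $0/0=0$,

$$\omega_q(f,\varepsilon)=\sup\left\{\mathbb E_{\mathcal D}[h]:\ 0\le h\le|f|,\ \ \mathbb E_q\!\left[\frac{h^2}{\sigma^2+|f|}\right]\le\varepsilon^2\right\}. \tag{2}$$

Informally, this is the most deployment value that a *known* perturbation below $|f|$ can hide from $\varepsilon^{-2}$ queries drawn from $q$. The *design value* of the model is

$$\Omega=\inf_q\ \sup_{f\in\mathcal F}\ \omega_q(f,N^{-1/2}).$$

Rescaling $h$ gives two facts that we use repeatedly:

$$\omega_q(f,a\varepsilon)\le a\,\omega_q(f,\varepsilon)\quad(a\ge1),\qquad \omega_{(q+\mathcal D)/2}(f,\varepsilon)\le\sqrt2\,\omega_q(f,\varepsilon). \tag{3}$$

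## 3 ALGORITHM

### 3.1 Overview

Our design, Ladder, evaluates many queries a few times and a few queries many times. For each repeated query, it subtracts the thresholded sums of the two halves of the observations from the thresholded sum of the whole. If the gap is too small to see, all three terms are zero. If it is clearly visible, they cancel. A query therefore contributes noise only near the repetition level at which its gap becomes visible. With high probability, tied queries contribute nothing.

The difference between a whole sample and its halves is the antithetic construction of multilevel Monte Carlo (Giles, 2015). Nguyen (2026) uses related decompositions by scale for nonlinear functionals of a conditional mean.

### 3.2 Evaluation procedure

Let $L$ be the smallest odd integer with $L\ge8\log(K^2/\delta)$. Let $n$ be the largest power of two with $Ln\log_2n\le T$, so that $n\asymp N/\log N$. Define

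$$\ell=2\log n,\qquad \tau_m=3\sigma\sqrt{m\ell}+5\ell,\qquad \psi_m(s)=s\,\mathbf 1\{|s|>\tau_m\}.$$

**Algorithm 1** Ladder for best-agent selection

**Require:** A query distribution $q$ with $\mathcal D\ll q$, and the density $r=d\mathcal D/dq$.

1. For each level $m\in\{2,4,\ldots,n\}$, draw $n/m$ independent queries from $q$ and evaluate each $m$ times. A query together with its $m$ evaluations is a *block*.
2. For each pair $(i,j)$ and each block, let $S'$ and $S''$ be the sums of $Y_i-Y_j$ over the two halves. Set
$$U=\psi_m(S'+S'')-\psi_{m/2}(S')-\psi_{m/2}(S'').$$
3. Compute $W_{ij}=n^{-1}\sum_{\rm blocks}r(X)\,U$, where $X$ is the block's query.
4. Perform $L$ independent passes of steps 1–3, and let $\hat W_{ij}$ be the median of the resulting estimates.
5. **Return** an agent $i$ with $\hat W_{ij}>0$ for all $j\ne i$, or any agent if none exists.

Since $\hat W_{ij}=-\hat W_{ji}$, at most one agent qualifies in step 5.

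## 4 THEORETICAL ANALYSIS

We first bound the error of Ladder on a single instance. We then compare it with every generator on every hereditary model.

### 4.1 Probability of correct selection

**Theorem 1 (Error on every instance).** *On any instance satisfying (1), with probability at least $1-\delta$, simultaneously for all pairs,*

$$\big|\hat W_{ij}-(V_i-V_j)\big|\le C\,\omega_q\!\left(D_{ij},\frac{\log N}{\sqrt N}\right).$$

*On this event, Ladder returns $k^*$ provided that, for each $j\neq k^*$, the gap $V_{k^*}-V_j$ exceeds the bound for the pair $(k^*,j)$.*

Appendix A gives the proof. For $q=\mathcal D$, applying Cauchy–Schwarz on the diagnostic region turns the bound into

$$C\inf_{u>0}\left\{\mathbb E_{\mathcal D}\big[|D_{ij}|;\,|D_{ij}|<u\big]+\log N\sqrt{\frac{\rho_{ij}(u)}{N}}\right\}. \tag{4}$$

The algorithm knows neither $u$ nor $\rho_{ij}(u)$. The bound does not depend on the size of the query space or the shape of the diagnostic region.

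### 4.2 The value of query generation

**Theorem 2 (Limits of generation).** *For every hereditary $\mathcal F$ and every $\sigma\in[0,1]$,*

$$c\,\sigma\,\Omega\ \le\ R_{\rm gen}\ \le\ R_{\rm fix}\ \le\ C\,\Omega\log N, \tag{5}$$

*and*

$$R_{\rm fix}\ \le\ C\min\{1/\sigma,\ N^{1/4}\}\,(\log N)\,R_{\rm gen}. \tag{6}$$

*If $\mathcal D$ has no atoms, then also $R_{\rm fix}\ge c\,\Omega$.*

For general bounded outcomes, $\sigma=1$, and (5) determines the optimal accuracy within one logarithm. There is no separate charge for the number of possible diagnostic regions.

The proof, in Appendix B, converts a generator into a fixed design. Run the generator against simulated agents that are tied everywhere, and let $q_0$ be the average distribution of its queries. This uses no real evaluations. If the generator resolves $\Delta$, then Ladder with $q=(q_0+\mathcal D)/2$ resolves $\Delta$ times the factor in (6).

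## 5 EXAMPLES

We apply the theory to three models. The first quantifies the advantage over Random, and the other two show that (6) is tight. Appendix C contains the proofs.

### 5.1 Diagnostic sparsity

**Setup.** Let $\mathcal D$ be uniform on $[0,1]$ and $\sigma=1$. For $0\le p<1$, let $\mathcal F$ consist of all $f$ with $\mathcal D(|f|\ge u)\le\rho u^{-p}$ for $0<u\le1$. The case $p=0$ says that two agents differ on at most a fraction $\rho$ of queries.

**Corollary 3 (Comparison with random sampling).** *Suppose $N^{-1}\le\rho\le N^{-p/2}$, and put $a=(\rho^2N^p)^{1/(2-p)}$. Then*

$$c\sqrt{\frac aN}\le R_{\rm gen}\le R_{\rm fix}\le\frac{C\log N}{1-p}\sqrt{\frac aN},\qquad R_{\rm rand}\ge c\min\{\rho,N^{-1/2}\}.$$

*Ladder with $q=\mathcal D$ attains the upper bound.*

For $p=0$ and $\rho=N^{-1/2}$, Ladder resolves order $N^{-3/4}\log N$. Random cannot go below order $N^{-1/2}$, whichever estimator it uses.

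### 5.2 Regions from a known family

**Setup.** Let $K=2$ and $\delta=1/8$. Let $\mathcal A$ be a finite family of regions, each of deployment mass at most $\rho$. Let $\mathcal F$ consist of the functions that vanish outside some member of $\mathcal A$.

**Generator.** Spend at most half the budget on one pass of Ladder with $q=\mathcal D$ and the largest possible $n$. Call a block's query an *anchor* if $|S'+S''|>\tau_m$. Choose $\hat A\in\mathcal A$ containing all anchors, or any member if none does. Spend the other half on Algorithm 1 with error probability $1/16$ and $q=\frac12\mathcal D+\frac12\mathcal D(\cdot\mid\hat A)$. Use $q=\mathcal D$ if $\mathcal D(\hat A)=0$.

**Theorem 4 (Generation with low noise on ties).** *Put $d=\log(2|\mathcal A|)$ and $\varepsilon=(\log T)/\sqrt T$. The generator above resolves*

$$C\varepsilon\big(\rho+\sigma\sqrt\rho+\varepsilon\sqrt d\big).$$

*Conversely, take integers $s\ge1$ and $G\ge2$ with $sG\le T$, and put $\rho=1/G$. Split $[0,1]$, with uniform $\mathcal D$, into $sG$ equal cells. Let $\mathcal A$ contain all unions of $s$ cells, so that $d\le s\log(2eG)$. Then*

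$$R_{\rm gen}\ge c\left(\frac{\rho+\sigma\sqrt\rho}{\sqrt T}+\frac{\sqrt s}{T}\right),\qquad R_{\rm fix}\ge c\sqrt{\frac\rho T}.$$

Taking $s=1$ and $G=\lceil\sqrt T\rceil$ gives

$$R_{\rm fix}/R_{\rm gen}\ \ge\ c\,\min\{1/\sigma,T^{1/4}\}\big/\log^{5/2}T .$$

Thus (6) is tight up to logarithms for every $\sigma$. This example, with one active cell, is modeled on that of Heinrich (2024).

**Remark (Heredity is needed).** Suppose we also promise that every nonzero gap has magnitude at least $1/8$. The term $\sigma\sqrt\rho$ then disappears from the upper bound, while the lower bound on $R_{\rm fix}$ remains (Appendix C.2). A guaranteed margin can therefore give a polynomial gain even at $\sigma=1$.

### 5.3 The logarithm is necessary

**Setup.** Let $K=2$, $\delta=1/8$, and $\sigma=1$. Split $[0,1]$, with uniform $\mathcal D$, into $G=\lceil T^{1/4}\rceil$ equal intervals, and put $\rho=G^{-2}$. Let $\mathcal F$ consist of the $f$ for which $\{f\ne0\}$ has mass at most $\rho$ and lies in one interval.

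**Theorem 5 (A logarithmic gain).** *In this model,*

$$R_{\rm gen}\le C\sqrt{\rho/T},\qquad R_{\rm fix}\ge c\sqrt{\rho/T}\,\log T .$$

Together with (6), this shows that for $K=2$, $\delta=1/8$, and general bounded outcomes, the largest gain from generation over all hereditary models is $\Theta(\log T)$.

## 6 CONCLUSION

Under diagnostic sparsity, a good choice of queries improves polynomially on random sampling. For general bounded outcomes and any hereditary model, repeating queries drawn in advance secures the optimal accuracy up to one logarithm. Generation can gain more when tied queries have little noise or nonzero gaps have a guaranteed margin.

These comparisons concern worst cases within a model, and we have not optimized the constants. They neither exclude gains on particular instances nor predict performance at small budgets. For small $\sigma$, a formula for $R_{\rm gen}$ that covers every hereditary model remains open.

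## A PROOFS FOR THE LADDER ESTIMATOR

Fix a pair and one pass. Write $f=D_{ij}$, $v=\sigma^2+|f|$, $W=W_{ij}$, and $t_m=\tau_m/m$. In this appendix, $\varepsilon=\sqrt{\ell/n}\le1$ and $\omega=\omega_q(f,\varepsilon)$. Note that $\sqrt2\le t_{m/2}/t_m\le2$.

### A.1 Contributions of a single query

Let $S_m$ be a sum of $m$ outcome differences at $x$. Each centered difference has magnitude at most $2$ and variance at most $v(x)$. By Bernstein's inequality, with probability at least $1-2n^{-2}$,

$$|S_m-mf|\le\sqrt{2mv\ell}+\tfrac43\ell\le\tfrac12m|f|+\tfrac12\tau_m.$$

The second inequality uses $\sqrt{2m|f|\ell}\le m|f|/2+\ell$. Call a sum *typical* if it satisfies this bound. For a typical sum,

$$|f|\le t_m/3\ \Longrightarrow\ \psi_m(S_m)=0,\qquad\quad |f|>3t_m\ \Longrightarrow\ |S_m|>\tau_m. \tag{7}$$

A pass has fewer than $n$ blocks, each with three sums. All its sums are therefore typical with probability at least $1-6/n$.

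Call a level $m\in\{2,4,\ldots,n\}$ *active* at $x$ if $t_m/3<|f(x)|\le3t_{m/2}$. A block is active if its level is active at its query.

**Lemma 6 (Active levels).**

1. *An inactive block with three typical sums has $U=0$.*
2. *At most nine levels are active at any query.*
3. *If $|f|\le6t_m$, then $mf^2\le C\ell v$.*
4. *At an active level, $\ell v/2\le mf^2\le C\ell v$, and $|U|\le9m|f|$ always holds.*

*Proof.* At an inactive level, (7) shows that the three thresholded sums either all vanish or all equal their arguments. This proves the first claim.

At an active level, $|f|/6\le t_m<3|f|$. Since $(\sqrt2)^9>18$, the second claim follows.

If $|f|\le6t_m$, then $|f|\le36\sigma\sqrt{\ell/m}$ or $|f|\le60\ell/m$. Either gives the third claim.

Finally, $t_m<3|f|$ implies both $mf^2\ge\ell\sigma^2$ and $mf^2\ge\ell|f|$. Also, $|\psi_m(s)-s|\le\tau_m$ for every $s$, so $|U|\le3\tau_m\le9m|f|$. □

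### A.2 Splitting the query space

**Lemma 7 (Splitting).** *The set $\{r>0\}$ has a partition $B\cup B'$ such that*

$$\mathbb E_q[f^2/v;B]\le\frac{\varepsilon^2}{400},\qquad \mathbb E_{\mathcal D}[|f|;B]\le\omega,\qquad \varepsilon^2\,\mathbb E_q[r^2v;B']\le400\,\omega^2 .$$

*Proof.* If $\mathbb E_q[f^2/v;r>0]\le\varepsilon^2/400$, take $B=\{r>0\}$. Then $|f|\mathbf 1_B$ is feasible in (2), and all three claims hold.

Otherwise, continuity gives $\lambda\in(0,\infty)$ such that $h=\min\{|f|,\lambda rv\}$ satisfies $\mathbb E_q[h^2/v]=\varepsilon^2/400$. This $h$ is feasible, so $\mathbb E_{\mathcal D}h\le\omega$. Take $B=\{r>0,\ |f|\le\lambda rv\}$. The first two claims hold because $h=|f|$ on $B$. Moreover,

$$\varepsilon^2/400\le\lambda\,\mathbb E_q[rh]\le\lambda\omega,\qquad \lambda\,\mathbb E_q[r^2v;B']=\mathbb E_{\mathcal D}[h;B']\le\omega .$$

Multiplying these inequalities proves the third claim. □

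### A.3 Proof of Theorem 1

Let $W'$ be the part of $W$ contributed by active blocks whose query lies in $B'$.

**Reduction to $W'$.** By Lemmas 6 and 7, the expected number of active blocks with query in $B$ is

$$\sum_m\frac nm\,q\big(B\cap\{m\text{ active}\}\big)\le\frac{18n}{\ell}\,\mathbb E_q[f^2/v;B]\le0.045 .$$

Inactive blocks vanish when their sums are typical, and blocks with $r=0$ contribute nothing. Hence $\mathbb P(W\ne W')\le0.045+6/n\le0.1$.

**Variance.** The blocks are independent, so

$$\operatorname{Var}(W')\le\frac{81}{n}\sum_m\mathbb E_q\big[r^2mf^2;\,B'\cap\{m\text{ active}\}\big]\le C\varepsilon^2\,\mathbb E_q[r^2v;B']\le C\omega^2 .$$

**Bias.** Put $g_m(x)=\mathbb E[\psi_m(S_m)]/m$. At a fixed query, $\mathbb E[U]/m=g_m-g_{m/2}$. Therefore

$$\mathbb EW'=\mathbb E_{\mathcal D}[\phi;B'],\qquad \phi(x)=\sum_{m\text{ active at }x}\big(g_m(x)-g_{m/2}(x)\big).$$

Lemma 6 gives $|\phi|\le81|f|$ everywhere.

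On $E=\{|f|\le3t_n\}$, the same lemma gives $f^2/v\le C\varepsilon^2$. By (3), $\mathbb E_{\mathcal D}[|f|;E]\le C\omega$. Thus $\mathbb E_{\mathcal D}[|\phi-f|;E]\le C\omega$.

For $x\notin E$, let $m_-$ be the least power of two with $|f|>t_{m_-}/3$. Let $m_+$ be the least with $|f|>3t_{m_+}$. Since $t_1>3$, we have $2\le m_-\le m_+\le n$. The active levels are exactly those from $m_-$ to $m_+$, so $\phi=g_{m_+}-g_{m_-/2}$. By (7) and $|S_m|\le m$,

$$|g_{m_+}-f|\le2n^{-2},\qquad |g_{m_-/2}|\le2n^{-2}.$$

Since $|f|>15\ell/n$ here, it follows that $|\phi-f|\le4n^{-2}\le\varepsilon|f|$. The function $\varepsilon|f|$ is feasible in (2) because $f^2\le v$. Hence $\mathbb E_{\mathcal D}[|\phi-f|;E^c]\le\omega$.

We also have $\mathbb E_{\mathcal D}[|f|;B]\le\omega$ and $\mathcal D(r=0)=0$. Altogether, $|\mathbb EW'-\mathbb E_{\mathcal D}f|\le C\omega$.

**Confidence.** Chebyshev's inequality now gives $|W-\mathbb E_{\mathcal D}f|\le C\omega$ with probability at least $3/4$. By Hoeffding's inequality, the median of $L$ passes fails this bound with probability at most $e^{-L/8}\le\delta/K^2$. Take a union bound over pairs. Finally, apply (3) with $\varepsilon\le C(\log N)/\sqrt N$. □

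## B PROOFS FOR THE LIMITS OF GENERATION

### B.1 Consequences of resolving a gap

Given a random variable $Z(x)\in[-1,1]$ with mean $g(x)$, define outcomes by

$$Y_1=\frac{1+Z}2,\qquad Y_2=\frac{1-Z}2,\qquad Y_k=\frac12\quad(k\ge3). \tag{8}$$

This instance belongs to the model if $g\in\mathcal F$ and $\mathbb EZ^2\le\sigma^2+|g|$. Agent 1 is best if $\mathbb E_{\mathcal D}g>0$, and agent 2 is best if $\mathbb E_{\mathcal D}g<0$. In both cases, $\Delta_{\min}\ge|\mathbb E_{\mathcal D}g|/2$.

For $|g|\le1/2$, let $P_g$ be the instance with $Z\in\{-1,0,1\}$ and

$$\mathbb P(Z=1)=\sigma^2/8+\max\{g,0\},\qquad \mathbb P(Z=-1)=\sigma^2/8+\max\{-g,0\}.$$

Here $\mathbb P(Z=0)\ge1/4$. At a query where $gg'\ge0$, the inequality $\mathrm{KL}\le\chi^2$ bounds the divergence of one observation under $P_g$ relative to $P_{g'}$ by

$$(g-g')^2\left(\frac1{\sigma^2/8+|g'|}+4\right)\le\frac{16(g-g')^2}{\sigma^2+|g'|}. \tag{9}$$

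Fix a policy that resolves $\Delta$. Let $q_g$ be the law of its query $x_t$ under $P_g$, averaged over $t\le T$. The next lemma uses the standard change of measure for adaptive experiments (Castro, 2014; Kaufmann et al., 2016).

**Lemma 8 (Constraints on a successful policy).**

1. *If $0\le h\in\mathcal F$ and $\mathbb E_{q_0}[h^2/(\sigma^2+h)]\le1/N$, then $\mathbb E_{\mathcal D}h\le200\Delta$.*
2. *If $f\in\mathcal F$ and $\mathbb E_{\mathcal D}f=0$, then $\omega_{q_{f/4}}(f,N^{-1/2})\le64\Delta$.*
3. *Every $f\in\mathcal F$ satisfies $\mathbb E_{\mathcal D}|f|\le|\mathbb E_{\mathcal D}f|+64\sqrt N\Delta$.*

*Proof.* Suppose that $\mathbb E_{\mathcal D}g=0$ and $w\ge0$. Suppose also that both functions $g'=g\pm w$ lie in $\mathcal F$ and satisfy

$$|g'|\le\tfrac12,\qquad gg'\ge0,\qquad \mathbb E_{q_g}\!\left[\frac{w^2}{\sigma^2+|g'|}\right]\le\frac1{100N}.$$

We claim that $\mathbb E_{\mathcal D}w\le2\Delta$. Otherwise, with probability at least $1-\delta$, the policy returns agent 1 under $P_{g+w}$ and agent 2 under $P_{g-w}$. Under $P_g$, one of these two answers has probability at most $1/2$. By data processing and $\delta\le1/8$, the divergence of the transcript under $P_g$ relative to the corresponding alternative is at least

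$$\tfrac12\log\frac1{4\delta}\ge\tfrac16\log\frac1\delta .$$

The chain rule and (9) bound the same divergence by $16T/(100N)=0.16\log(1/\delta)$. This contradiction proves the claim.

For part 1, apply the claim with $g=0$ and $w=h/100$.

For part 2, take any $h$ feasible in (2), and use $g=f/4$ and $w=h/32$. Then $|f|/8\le|g'|\le|f|/2$, the signs of $g$ and $g'$ agree, and the displayed expectation is at most $1/(128N)$.

For part 3, shrink whichever of the positive and negative parts of $f$ has the larger integral until the two integrals agree. This gives $\tilde f\in\mathcal F$ with mean zero and $\mathbb E_{\mathcal D}|\tilde f|=\mathbb E_{\mathcal D}|f|-|\mathbb E_{\mathcal D}f|$. Apply part 2 to $\tilde f$, noting that $h=|\tilde f|/\sqrt N$ is feasible for every query distribution. □

### B.2 Proof of Theorem 2

**Upper bound in (5).** For any $q$, run Ladder with $(q+\mathcal D)/2$. By Theorem 1 and (3), it resolves $C(\log N)\sup_f\omega_q(f,N^{-1/2})$. Take the infimum over $q$.

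**Lower bound in (5).** Assume $\sigma>0$, and fix a generator that resolves $\Delta$. Let $f\in\mathcal F$, and let $h$ be feasible for $\omega_{q_0}(f,N^{-1/2})$. The function $h'=\sigma h/2$ lies in $\mathcal F$ and satisfies

$$\frac{h'^2}{\sigma^2+h'}\le\frac{h^2}4\le\frac{h^2}{\sigma^2+|f|}.$$

Lemma 8(1) gives $\sigma\,\mathbb E_{\mathcal D}h\le400\Delta$. Thus $\sigma\Omega\le400\Delta$. This proves (5), and hence (6) with the factor $1/\sigma$.

**The factor $N^{1/4}$.** Now allow any $\sigma\in[0,1]$, and take the generator, $f$, and $h$ as above. Put $\eta=N^{-1/4}$ and $h'=\eta h\,\mathbf 1\{h>\eta|f|\}$. Wherever $h'>0$, we have $\sigma^2+h'\ge\eta^2(\sigma^2+|f|)$. So $h'$ satisfies the hypothesis of Lemma 8(1). Using also Lemma 8(3),

$$\mathbb E_{\mathcal D}h\le\eta\,\mathbb E_{\mathcal D}|f|+\frac{200\Delta}{\eta}\le N^{-1/4}|\mathbb E_{\mathcal D}f|+264N^{1/4}\Delta .$$

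Run Ladder with $(q_0+\mathcal D)/2$. Since $N$ is large, Theorem 1 and (3) give, with probability at least $1-\delta$,

$$|\hat W_{ij}-(V_i-V_j)|\le\tfrac12|V_i-V_j|+CN^{1/4}(\log N)\Delta\qquad\text{for all }i,j.$$

Ladder therefore returns $k^*$ whenever $\Delta_{\min}>2CN^{1/4}(\log N)\Delta$. This completes the proof of (6).

**Atomless distributions.** For a fixed design resolving $\Delta$, the distribution $q_g$ does not depend on $g$. If $\mathcal D$ has no atoms, then $\mathcal X$ can be split into two sets with equal integrals of $|f|$. Thus every $f\in\mathcal F$ can be given new signs so that its mean is zero. This does not change (2), and Lemma 8(2) yields $\Omega\le64\Delta$. □

## C PROOFS FOR THE EXAMPLES

We use the following bound. For $0\le\eta\le1/2$, the divergence between random signs with means $\eta$ and $-\eta$ is

$$\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2. \tag{10}$$

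### C.1 Proof of Corollary 3

Put $u=(\rho N)^{-1/(2-p)}\le1$. Then $a=\rho u^{-p}\le1$ and $au^2=1/N$. Every $f\in\mathcal F$ satisfies

$$\mathbb E_{\mathcal D}[|f|;|f|<u]\le\int_0^u\rho z^{-p}\,dz=\frac{\sqrt{a/N}}{1-p}.$$

The upper bound follows from (4).

For any $q$, averaging over translations modulo one gives a set $I$ with $\mathcal D(I)=a$ and $q(I)\le a$. Taking $f=h=u\mathbf 1_I$ shows that $\Omega\ge au=\sqrt{a/N}$. Now apply (5).

For Random, choose $\theta$ with $\rho\theta=\frac13\min\{\rho,N^{-1/2}\}$, and fix a sign $\zeta$. Split $[0,1]$ into $M$ equal cells. Independently on each cell, set $g=\zeta\theta$ with probability $\rho/2$ and $g=0$ otherwise. Use (8) with $Z\in\{-1,1\}$.

As $M\to\infty$, the instance lies in the model and has $\Delta_{\min}>\rho\theta/8$ with probability tending to one. The $T$ queries also fall in distinct cells with probability tending to one. The data therefore converge in total variation to uniform queries together with independent signs of mean $\zeta\rho\theta/2$.

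A rule resolving $\rho\theta/8$ would identify $\zeta$ in this limit with error at most $\delta$. As in Lemma 8, that requires divergence at least $\frac16\log(1/\delta)$. By (10), the divergence is at most $T\rho^2\theta^2\le\frac19\log(1/\delta)$, a contradiction. □

### C.2 Proof of Theorem 4

**Learning a region.** Write $f=D_{12}$ and $v=\sigma^2+|f|$. In the first stage, $\ell/n\asymp\varepsilon^2$. With probability at least $1-6/n$, all sums are typical. By (7), every anchor then has $f\ne0$, so some member of $\mathcal A$ contains all anchors.

Suppose $|f(x)|>3t_n$, and consider the level $m_+$ from Appendix A.3. A block of this size at $x$ produces an anchor with probability at least $1/2$. Lemma 6 gives $1/m_+\ge cf^2/(\ell v)$. Thus the expected number $\Lambda_A$ of blocks producing an anchor outside a fixed region $A$ satisfies

$$\Lambda_A\ge c\,\varepsilon^{-2}\,\mathbb E_{\mathcal D}\big[f^2/v;\ A^c\cap\{|f|>3t_n\}\big].$$

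By independence, there is no such block with probability at most $e^{-\Lambda_A}$. A union bound shows that, with probability at least $0.99$, every region containing all anchors has $\Lambda_A\le\log(100|\mathcal A|)$. On $\{|f|\le3t_n\}$, we have $f^2/v\le C\varepsilon^2$. Hence, with probability at least $0.99-6/n$,

$$\mathbb E_{\mathcal D}[f^2/v;\hat A^c]\le Cd\varepsilon^2. \tag{11}$$

**Evaluating it.** Let $h$ be feasible for $\omega_q(f,\varepsilon)$, where $q$ is the second-stage distribution. Since $v\le2$, Cauchy–Schwarz gives

$$\mathbb E_{\mathcal D}[h;\hat A]\le2\rho\varepsilon,\qquad \mathbb E_{\mathcal D}[h;\hat A^c]\le\varepsilon\sqrt{2\,\mathbb E_{\mathcal D}[v;\hat A^c\cap\{f\ne0\}]}.$$

Considering the cases $|f|\le\sigma^2$ and $|f|>\sigma^2$ shows that $v\le2\sigma^2+4f^2/v$. By (11), the last expectation is at most $2\sigma^2\rho+Cd\varepsilon^2$. Theorem 1, applied conditionally on the first stage, proves the upper bound. The total failure probability is at most $6/n+0.01+1/16\le1/8$.

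**Two-point lower bounds.** The cell family contains $G$ disjoint regions. For any $q$, one of them, say $A$, has $q(A)\le\rho$. Taking $f=\mathbf 1_A$ and $h=(\rho T)^{-1/2}\mathbf 1_A$ gives $\Omega\ge\sqrt{\rho/T}$. Theorem 2 then yields $R_{\rm fix}\ge c\sqrt{\rho/T}$ and $R_{\rm gen}\ge c\sigma\sqrt{\rho/T}$.

Lemma 8(3), with $f=\pm1$ on the two halves of a region, gives $R_{\rm gen}\ge c\rho/\sqrt T$. Lemma 8(1), with $h=(\rho T)^{-1}\mathbf 1_A$ and $q_0(A)\le\rho$, gives $R_{\rm gen}\ge c/T$. It remains to prove $R_{\rm gen}\ge c\sqrt s/T$ for $s\ge1600$.

**The cost of many cells.** Put $M=sG$, $\theta=10^{-4}M/T$, and $\eta=20/\sqrt s\le1/2$. For each sign $\zeta$, define a prior as follows. Mark each cell independently with probability $\rho/2$, and give each marked cell an independent sign of mean $\zeta\eta$. On a marked cell, $Z$ equals this sign with probability $\theta$ and is zero otherwise. On other cells, $Z=0$. Use (8), and note that (1) holds for every $\sigma$.

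The number of marked cells has mean $s/2$, and the sum of their signs has mean $\zeta\eta s/2$. Both have variance at most $s/2$. By Chebyshev's inequality, with probability at least $0.97$ the instance is in the model and

$$\zeta(V_1-V_2)>\frac{\theta\eta s}{4M}=5\cdot10^{-4}\frac{\sqrt s}{T}.$$

A policy resolving this gap identifies $\zeta$ with probability at least $0.97\cdot7/8>0.84$ under each prior.

We now bound the divergence between the two transcript laws. Under either prior, the posterior factorizes over cells. Once a cell has produced a nonzero observation, its later observations have the same law under both priors. At any other cell, the next observation is nonzero with a probability that is the same under both priors and is at most $\rho\theta/2$. Given that it is nonzero, its sign has mean $\zeta\eta$. By (10) and the chain rule, the divergence is at most $2T\rho\theta\eta^2=0.08$. Pinsker's inequality bounds the total variation by $0.2$, contradicting the success probabilities above. □

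**The margin remark.** If $|f|\ge1/8$ wherever $f\ne0$, then $v\le Cf^2/v$ on that set. The second-stage bound then has no term $\sigma^2\rho$. For a fixed design, choose a region $A$ with $q(A)\le\rho$, and take $f=\pm1$ on its two halves. The proof of Lemma 8(2), with $h=(\rho T)^{-1/2}\mathbf 1_A$, uses only instances whose nonzero gaps have magnitude at least $1/8$. It therefore still gives $R_{\rm fix}\ge c\sqrt{\rho/T}$.

### C.3 Proof of Theorem 5

**Upper bound.** We use Median Elimination (Even-Dar et al., 2006). Given $M$ arms with rewards in $[-1,1]$ and an accuracy $0<\xi\le1$, it takes at most $CM/\xi^2$ samples. With probability at least $0.99$, it returns an arm whose mean is within $\xi$ of the largest mean.

Let $\Delta=C_1\sqrt{\rho/T}$ for a large constant $C_1$, and suppose $f=D_{12}$ has $|\mathbb E_{\mathcal D}f|>\Delta$. For $j\ge0$, put $\theta_j=2^{j-1}\Delta/\rho$ and $p_j=\mathcal D(|f|\ge\theta_j)$. Gaps below $\theta_0$ contribute at most $\Delta/2$ to $\mathbb E_{\mathcal D}|f|$, so $\sum_j2\theta_jp_j>\Delta/2$. Since $\sum_j2^{-j/2}<4$, some $j^*$ satisfies

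$$\theta_{j^*}p_{j^*}\ge2^{-j^*/2}\Delta/16 .$$

In particular, $\theta_{j^*}\le1$.

For each $j$ with $\theta_j\le1$, draw $M_j=\lceil80\cdot2^{j/2}\theta_j/\Delta\rceil$ queries from $\mathcal D$. Each query defines two arms, with rewards $\pm(Y_1-Y_2)$. Run Median Elimination on these $2M_j$ arms with accuracy $\theta_j/2$. Then run it on the $O(\log T)$ winners with accuracy $\theta_0/4$. The total cost is at most

$$C\sum_j\frac{2^{j/2}}{\Delta\theta_j}+\frac{C\log T}{\theta_0^2}\le\frac{CT}{C_1^2}(1+\rho\log T)\le\frac T2 .$$

With probability at least $1-e^{-5}$, the sample for $j^*$ contains a query with $|f|\ge\theta_{j^*}$. Thus, with probability at least $0.97$, the final arm has mean at least $\theta_0/4>0$. Its query then identifies the interval containing $\{f\ne0\}$.

Draw $\lfloor T/2\rfloor$ uniform queries from this interval. Their mean outcome difference, divided by $G$, is unbiased for $\mathbb E_{\mathcal D}f$ and has variance at most $3\rho/T$. Its sign is wrong with probability at most $3/C_1^2$. For large $C_1$, the total error probability is below $1/8$.

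**Lower bound.** Fix a design, and put $\Delta=c_0\sqrt{\rho/T}\log T$ and $\alpha=1/G$. Let $\Theta$ be the set of powers of two in $[T^{-1/8},1/2]$, so that $|\Theta|\ge c\log T$. We show that the design is poorly suited to some interval $I$ and some magnitude $\theta\in\Theta$. Related calculations for fixed repetition counts appear in Lee & Valiant (2021) and Nguyen (2026).

Given $I$ and $\theta$, put $\eta=4\Delta/(\theta\rho)$, which is at most $1/2$ for large $T$. Fix a sign $\zeta$ and split $I$ into $M$ equal cells. Independently on each cell, let $g=\pm\theta$ with respective probabilities $\alpha(1\pm\zeta\eta)/4$, and let $g=0$ otherwise. Set $g=0$ outside $I$, and use (8) with $Z\in\{-1,1\}$.

As $M\to\infty$, the mass of $\{g\ne0\}$ tends to $\rho/2$ and $\mathbb E_{\mathcal D}g$ tends to $2\zeta\Delta$, both in probability. The probability that two distinct queries of the design share a cell tends to zero. Hence the data converge in total variation to an experiment in which each distinct query in $I$ has an independent value of $g$. A design resolving $\Delta$ must identify $\zeta$ in this experiment with error at most $1/8$.

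Condition on the queries, whose law does not depend on $\zeta$. Consider a query in $I$ that is evaluated $m$ times, and let $\nu_z$ be the law of $m$ independent signs of mean $z$. Its observations have law

$$Q_\zeta=(1-\alpha/2)\,\nu_0+\frac\alpha4\big[(1+\zeta\eta)\nu_\theta+(1-\zeta\eta)\nu_{-\theta}\big].$$

We have $Q_+-Q_-=\frac{\alpha\eta}2(\nu_\theta-\nu_{-\theta})$. Also, $Q_-\ge\nu_0/2$ and $Q_-\ge\frac\alpha8(\nu_\theta+\nu_{-\theta})$. Writing $y=m\theta^2$,

$$\sum\frac{(\nu_\theta-\nu_{-\theta})^2}{\nu_0}=2\big[(1+\theta^2)^m-(1-\theta^2)^m\big]\le4ye^y .$$

Using each lower bound on $Q_-$ in $\mathrm{KL}\le\chi^2$ gives

$$\mathrm{KL}(Q_+\|Q_-)\le\min\{2\alpha^2\eta^2ye^y,\ 4\alpha\eta^2\}\le\frac{64m\Delta^2}{\rho^2}\min\{\alpha^2e^y,\ \alpha/y\}.$$

Let $y_0=\frac12\log G$. For $y\le y_0$, the last minimum is at most $\alpha^{3/2}$. As $\theta$ ranges over $\Theta$, the values $y>y_0$ form a geometric sequence of ratio four, so their terms $\alpha/y$ sum to at most $2\alpha/y_0$. For every $m$, the average of the minimum over $\Theta$ is therefore at most

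$$\alpha^{3/2}+\frac{2\alpha}{y_0|\Theta|}\le\frac{C\alpha}{\log^2T}.$$

Sum over the distinct queries in $I$, and average over $I$, $\theta$, and the design. An interval receives $T/G$ evaluations on average, and $\alpha/G=\rho$. The average transcript divergence is thus at most

$$\frac{CT\Delta^2}{\rho\log^2T}=Cc_0^2 .$$

For a small enough universal $c_0$, some pair $(I,\theta)$ has divergence at most $0.08$, and hence total variation at most $0.2$. Identifying $\zeta$ with error at most $1/8$ requires total variation at least $3/4$. The design therefore does not resolve $\Delta$. □
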